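# Estimation of extreme quantiles from dependent stations at the independent-sample rate, under log-concave copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merging the records of neighbouring stations is generally held to yield less information on extremes than an independent sample of the same size. We show that this loss can be avoided in a large class of models. Consider $N$ stations with a common continuous margin, observed on $m$ independent days. The copula is that of a log-concave vector plus a small Gaussian noise, which covers all non-singular Gaussian copulas and some tail-dependent ones. When the copula is known and not too degenerate, the joint ranks determine the latent spacings of the merged sample, at levels reached on many days, with an error covariance asymptotically no larger than for $Nm$ independent observations. For a heavy-tailed margin of Hall type with second-order parameter $-\beta$, we deduce a tail-index estimator with the independent-sample rate $(Nm)^{-\beta/(1+2\beta)}$, and a matching extreme quantile estimator, provided $N\le m^c$ with $c<\min\{2\beta,1/(2\beta)\}$. For a Gaussian copula with a completely unknown correlation matrix, whose smallest eigenvalue is $(Nm)^{-o(1)}$, the same holds for $c<\min\{2\beta,1/(3+8\beta)\}$. The bound $2\beta$ cannot be raised. In comparison, the variance of the pooled Hill estimator can be $N$ times larger.

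**Keywords:** Extreme-value theory, heavy-tailed distribution, regional frequency analysis, spatial dependence, ranks, log-concavity

**MSC:** 62G32, 62G30, 62H05, 60E15

## 1 Introduction

Protection against floods is designed for rainfalls rarer than those recorded at any single gauge. The usual remedy is to merge several records. For instance, before training their neural network estimators of extreme quantiles, Allouche, Girard and Gobet [2, Section 7.1] merge the daily rainfalls of 45 neighbouring stations and treat the result as an i.i.d. sample. This is the station-year method of hydrology [4]. Since one storm hits many gauges, the merged observations are not independent.

The accepted consequence is a loss of precision [15]. It has been quantified for the merged sample [10] and for optimally weighted averages of Hill estimators [7, 9, 17]. With $N$ exchangeable stations and tail dependence coefficient $\chi$, the best such average has a variance $1+(N-1)\chi$ times that of independent data [7, Theorem 1]. A recent rainfall study thus rates a group of 61 sites as worth about ten [25]. Pooling without loss is established in [5, 7] for independent subsamples. These results describe particular estimators. They leave open whether the information is missing from the data.

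Our first contribution is to show that it is not missing when the copula is log-concave, known and not too degenerate, at levels reached on many days. The information is carried by the labels (day, station) of the largest observations. Conditioning on these labels brings the covariance matrix of the latent spacings down to at most that of an independent sample (Theorem 1). This yields tail-index and extreme quantile estimators whose asymptotic variance is at most the independent-sample one (Theorem 2). The result applies to a growing number of stations in a fixed region, and to stations that are almost perfectly tail-dependent.

Second, for Gaussian copulas and fewer stations, the correlation matrix can be completely unknown (Theorem 3). In the corresponding range of $N$, independence is therefore a least favourable dependence structure for the rate of convergence (Corollary 4).

Several ingredients have predecessors. That a copula model can improve the estimation of margins is known in fixed dimension and at central levels [6, 18]. Tail dependence is used in [1] to borrow information from a longer record. Conditioning latent Gaussian variables on ranks is the rank likelihood approach [14]. Our main inequality (Lemma 6) is a version for linear functions, with a constant close to one, of Klartag's inequality for log-concave measures on a cube [19]. To our knowledge, the comparison with independent data, and the resulting gain in the rate of convergence, are new.

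Section 2 describes the model. The estimators are built in Section 3 and extended to unknown correlations in Section 4. Section 5 gives the rates and their limits. All proofs are in the Appendix.

## 2 Pooling principle for dependent stations

Let $X_{i,s}$ be the observation on day $i\in\{1,\dots,m\}$ at station $s\in\{1,\dots,N\}$, and let $n=Nm$. The days are i.i.d., and all stations share a continuous c.d.f. $F$ with quantile function $q$. The merged sample is arranged in decreasing order, $X_{(1)}\ge\dots\ge X_{(n)}$.

**Heavy-tailed distributions.** Let $U(t)=q(1-1/t)$. For $\beta,M>0$, the Hall-type class $\mathcal H(\beta,M)$ consists of the continuous $F$ such that, for some $\gamma\in(0,M]$ and $b\in\mathbb R$,
$$|\log U(t)-b-\gamma\log t|\le Mt^{-\beta},\qquad t\ge2. \tag{1}$$
Here $\gamma$ is the tail-index and $-\beta$ plays the role of the second-order parameter. With $n$ independent observations, the optimal rate for $\gamma$ is $n^{-\beta/(1+2\beta)}$ [12].

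**Pooled Hill estimator.** Fix $\delta\in(0,1)$, as small as desired. For an intermediate integer $k$, let $k_0=\lceil\delta k\rceil$ and
$$S(y)=\sum_{l=k_0}^{k-1}l\,(y_l-y_{l+1})=k_0y_{k_0}+\sum_{l=k_0+1}^{k-1}y_l-(k-1)y_k. \tag{2}$$
Writing $\log X$ for the sequence $(\log X_{(l)})$, the trimmed Hill estimator [3, 13] of the merged sample is $\hat\gamma^{\mathtt H}=S(\log X)/(k-k_0)$. For independent data, its asymptotic variance is $\gamma^2/((1-\delta)k)$. This is our benchmark.

**Dependence model.** We work under the following assumption.

**(L)** $X_{i,s}=q(\Psi(G_{i,s}))$, where the latent vectors $G_i\in\mathbb R^N$ are i.i.d. copies of $Y+\sigma\xi$. Here $\sigma>0$, $Y$ has a log-concave (possibly degenerate) law, and $\xi\sim\mathcal N(0,I_N)$ is independent of $Y$. Every coordinate of $G_i$ has c.d.f. $\Psi$ and density $\psi$, and the hazard rate
$$h(p)=\psi(\Psi^{-1}(1-p))/p$$
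is slowly varying as $p\to0$.

Assumption (L) concerns the copula only. The function $\Psi$ is fixed, and $\bar\Psi=1-\Psi$. Everything else may depend on $n$. Our results hold along every sequence of models satisfying their assumptions, and hence uniformly.

Let $\psi_{s,t}$ be the joint density of two coordinates of $G_i$, and set
$$\kappa=1+\frac1{N^2}\sum_{s\ne t}\sup_v\frac{\psi_{s,t}(v,v)}{\psi(v)}\le1+\frac1\sigma .$$
This number is large only when many pairs of stations are near-duplicates.

A Gaussian copula with non-singular correlation matrix $\Sigma$ satisfies (L). Take for $\Psi$ the standard normal c.d.f. $\Phi$, $\sigma^2=\lambda_{\min}(\Sigma)$ and $Y\sim\mathcal N(0,\Sigma-\sigma^2I_N)$. Then $h(p)\sim\sqrt{2\log(1/p)}$ and $\kappa\le1+N^{-2}\sum_{s\ne t}(1-\Sigma_{st}^2)^{-1/2}$. Three strongly dependent examples will be used.

- **(M1) Dense network.** The stations $y_s$ form a regular grid in the unit square, and the copula is Gaussian with $\Sigma_{st}=\exp(-|y_s-y_t|/\theta)$, $\theta$ fixed. Then $\kappa=O(1)$. The spectral density of the field is of order $(1+|\omega|)^{-3}$, so that of its restriction to the lattice is at least a constant times $N^{-1/2}$. The same lower bound holds for $\sigma^2$.
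- **(M2) Nearly identical stations.** The copula is Gaussian, with all correlations equal to $1-(\log n)^{-2}$. Then $\sigma=1/\log n$.
- **(M3) Factor copula** [20]. Here $G_{i,s}=E_i+\sigma\xi_{i,s}$, with $E_i$ standard exponential and $\sigma$ fixed. Then $h(p)\to1$. The stations are tail-dependent, with $\chi=2(1-\Phi(\sigma/\sqrt2))$, which is close to one for small $\sigma$.

## 3 A rank-corrected estimator of extreme quantiles

The exceedance probability of the $l$-th largest observation is
$$p_l=1-F(X_{(l)})=\bar\Psi(G_{(l)}).$$
Classical estimators implicitly replace $p_l$ by $l/n$. Under strong dependence, the relative error of this step can be of order $\sqrt{N/l}$ instead of $1/\sqrt l$.

The intuition for doing better is as follows. Two values recorded on the same day are separated by a latent distance whose law is given by the copula. The number of merged observations falling between them thus measures how crowded the sample is at that level, and each day supplies about $N$ such measurements. Local increments reveal a diffusion coefficient in a similar way [11].

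Choose an anchor index $K$ with $k<K\le n/2$. Let $R_K$ be the ordered list of the labels $(i,s)$ of the $K$ largest observations. Introduce the latent spacings and their predictions,
$$D_l=G_{(l)}-G_{(l+1)},\qquad \hat D_l=\mathbb E[D_l\mid R_K],\qquad l<K,$$
and the normalized errors
$$e_l=l\,h(l/n)\,(D_l-\hat D_l).$$
The list $R_K$ is observed, and $\hat D_l$ does not involve $F$. It is a mean under a log-concave law restricted to a convex cone. For a Gaussian copula, this law is a truncated normal one. We assume
$$\frac{k}{N\kappa\log n}\to\infty\qquad\text{and}\qquad\frac{k\sigma^2}{\log^2n}\to\infty. \tag{3}$$
The first condition requires that many days reach the level $k/n$. The second allows a noise variance almost as small as $1/k$.

**Theorem 1.** *Assume (L) and (3), and let $k<K\le n/2$. Then, uniformly over all real $a_k,\dots,a_{K-1}$,*
$$\mathbb E\Big(\sum_{l=k}^{K-1}a_le_l\Big)^2\le(1+o(1))\sum_{l=k}^{K-1}a_l^2 .$$

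For independent stations, $R_K$ is independent of the spacings, and the variables $l\,h(l/n)D_l$ are asymptotically independent standard exponentials. The constant one is therefore the independent-sample value, and it cannot be lowered.

We now rebuild the latent order statistics from the anchor:
$$\hat G_l=\Psi^{-1}(1-K/n)+\sum_{j=l}^{K-1}\hat D_j,\qquad \hat p_l=\bar\Psi(\hat G_l).$$
The rank-corrected versions of the Hill and Weissman [24] estimators are
$$\hat\gamma=\frac{S(\log X)}{S(-\log\hat p)},\qquad \hat q(1-\alpha_n)=X_{(k)}\Big(\frac{\hat p_k}{\alpha_n}\Big)^{\hat\gamma}. \tag{4}$$

**Theorem 2.** *Assume (L), (3), $K\le n/2$ and*
$$kN\,h(k/n)^2/K\to0. \tag{5}$$
*There are centred random variables $\zeta_n$ and $\zeta_n'$, which do not depend on $F$ and have variance at most $1+o(1)$, such that the following hold.*

*(i) For every continuous $F$, $\ \sqrt k\,\log(\hat p_k/p_k)=\zeta_n'+o_P(1)$.*

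*(ii) Uniformly over $F\in\mathcal H(\beta,M)$,*
$$\hat\gamma-\gamma=\frac{\gamma\,\zeta_n}{\sqrt{(1-\delta)k}}+o_P(k^{-1/2})+O_P\big((k/n)^\beta\big). \tag{6}$$

*(iii) If moreover $d_n=k/(n\alpha_n)\to\infty$, then $\log\big(\hat q(1-\alpha_n)/q(1-\alpha_n)\big)/\log d_n$ also has the expansion (6).*

The dependence restricts the admissible values of $k$, but it does not appear in the variance bound. In (M3) with $N$ fixed, for example, the factor $1+(N-1)\chi$ of optimal pooling [7] is replaced by at most $1/(1-\delta)$.

## 4 Estimation with an unknown correlation matrix

Suppose now that the copula is Gaussian and that $\Sigma$ is unknown. No spatial structure is imposed on it.

Set aside $m'=\lceil m/\log n\rceil$ days. From these, compute Kendall's coefficients $\hat\tau_{st}$ and the matrix $\hat\Sigma_{st}=\sin(\pi\hat\tau_{st}/2)$. Replace $\hat\Sigma$ by $I_N$ if it is not positive definite. Then apply (4) to the remaining days, with $\hat\Sigma$ in place of $\Sigma$ and $K=\lceil kN\log^2n\rceil$. This high anchor makes the estimators depend on so few days that the error in $\hat\Sigma$ is negligible.

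**Theorem 3.** *Assume that the copula is Gaussian, with $\sigma^2=\lambda_{\min}(\Sigma)>0$, and that*
$$\frac{k\sigma}{N\log n}\to\infty,\qquad\frac{k\sigma^2}{\log^2n}\to\infty,\qquad\frac{kN^3\log^5n}{m\sigma^4}\to0. \tag{7}$$
*Then the conclusions of Theorem 2 hold for the plug-in estimators, with $\zeta_n$ and $\zeta_n'$ defined on a possibly enlarged probability space.*

## 5 Rates of convergence and their limits

Balancing the terms in (6) gives the rate of $n$ independent observations.

**Corollary 4.** *Let $N\le m^c$ and $k=\lfloor n^{2\beta/(1+2\beta)}\rfloor$. Consider either of the following situations.*

*(a) The copula is known and satisfies (L) with $\kappa=n^{o(1)}$ and $N\sigma^2\ge n^{-o(1)}$, the anchor is $K=\lfloor n/2\rfloor$, and $c<\min\{2\beta,1/(2\beta)\}$.*

*(b) The copula is Gaussian and unknown, $\lambda_{\min}(\Sigma)\ge\lambda_n$ for some $\lambda_n=n^{-o(1)}\le1$, the estimators of Section 4 are used, and $c<\min\{2\beta,1/(3+8\beta)\}$.*

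*Then, uniformly over $\mathcal H(\beta,M)$ and for $d_n\to\infty$,*
$$\hat\gamma-\gamma=O_P\big(n^{-\beta/(1+2\beta)}\big),\qquad\log\frac{\hat q(1-\alpha_n)}{q(1-\alpha_n)}=O_P\big(n^{-\beta/(1+2\beta)}\log d_n\big).$$
*In case (b), the first rate is the minimax rate in probability for $\gamma$ over all such $F$ and $\Sigma$. It cannot be improved even if $\Sigma=I_N$ is known.*

Case (a) covers (M1), (M2) and (M3), and case (b) covers (M2). The next result shows how much is gained, and that some bound on $N$ is necessary.

**Proposition 5.** *(i) In (M2), let $F\in\mathcal H(\beta,M)$, $k/N\to\infty$ and $k/n\to0$. Then*
$$\hat\gamma^{\mathtt H}-\gamma=\gamma\sqrt{\frac N{(1-\delta)k}}\;W_n+O_P\big((k/n)^\beta\big),\qquad W_n\xrightarrow{d}\mathcal N(0,1).$$

*(ii) In each of (M1), (M2) and (M3), let $\log N=O(\log m)$. For every $\eta>0$ and every estimator $\tilde\gamma$, even one that uses the copula,*
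$$\liminf_{m\to\infty}\ \sup_{F\in\mathcal H(\beta,M)}\mathbb P\big(|\tilde\gamma-\gamma|\ge m^{-\beta-\eta}\big)\ge\tfrac12 .$$

By (i), the pooled Hill estimator loses the full factor $N$ in variance. Balancing its two error terms gives only the single-station rate $m^{-\beta/(1+2\beta)}$.

By (ii), the independent-sample rate is unattainable in these models when $N\asymp m^c$ with $c>2\beta$. Up to its endpoint, the range of $c$ in Corollary 4 is thus sharp for $\beta\le1/2$ in case (a), and for $\beta\le1/8$ in case (b). Small values of $\beta$ are the difficult situations emphasized in [2].

## 6 Conclusion

For the copulas and numbers of stations considered here, dependent stations are worth at least as much as independent ones for estimating the tail-index and extreme quantiles. The familiar reduction in the effective number of stations comes from discarding the labels of the largest observations.

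The gain requires the copula model to hold in the tail. Some restriction is unavoidable, since identical stations carry the information of a single one. We have proved variance bounds and not limit laws, and we have not studied finite sample behaviour. Station-specific locations and dispersions, unknown non-Gaussian copulas, and the exact range of $N$ for larger $\beta$ remain open.

## A Proofs

Below, $C$ and $c_0$ denote positive constants depending at most on $\Psi$ and $\delta$. We use the stability of log-concavity under products, convolutions and marginalization (Prékopa's theorem), see [22]. In particular, $\psi$, $\Psi$ and $\bar\Psi$ are log-concave. It follows that $h$ is non-increasing, that $p\mapsto ph(p)$ is concave, and that
$$|\psi'|/\psi\le\psi/\min(\Psi,\bar\Psi). \tag{8}$$
We also use that a non-negative log-concave variable $Z$ satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$ [16], that is,
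$$\operatorname{Var}Z\le\tfrac12\mathbb EZ^2. \tag{9}$$

The first lemma is set in the framework of [19]. Its proof linearizes Knothe's triangular transport.

**Lemma 6.** *Let $Z$ have density $\pi\propto e^{-W}$ on $[0,L]^d$, where $W$ is smooth and convex, and $L^2\partial_{ll}W\le\eta\le1$ for all $l$. Then, for all $a\in\mathbb R^d$,*
$$\operatorname{Var}(a\cdot Z)\le(1+\eta)\sum_la_l^2\operatorname{Var}Z_l .$$

*Proof.* Put $\partial_l^*v=v\,\partial_lW-\partial_lv=-\pi^{-1}\partial_l(v\pi)$. If the product $uv$ vanishes on the two faces $z_l\in\{0,L\}$, integration by parts gives
$$\mathbb E[u\,\partial_l^*v]=\mathbb E[v\,\partial_lu]. \tag{10}$$
Let $f(z)=a\cdot(z-\mathbb EZ)$.

*Step 1.* We construct smooth functions $v_l(z_1,\dots,z_l)$, vanishing for $z_l\in\{0,L\}$, such that $f=\sum_l\partial_l^*v_l$.

Start from $f_0=f$, and suppose that $f_{l-1}$ is smooth with $\mathbb E[f_{l-1}\mid z_1,\dots,z_{l-1}]=0$. Let $\pi_l$ be the density of $(Z_1,\dots,Z_l)$, let $\bar f=\mathbb E[f_{l-1}\mid z_1,\dots,z_l]$, and set
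$$v_l=-\frac1{\pi_l}\int_0^{z_l}(\bar f\pi_l)(z_1,\dots,z_{l-1},t)\,\mathrm dt,\qquad f_l=f_{l-1}-\partial_l^*v_l .$$
Then $v_l$ vanishes on both faces, and
$$\mathbb E[\partial_l^*v_l\mid z_1,\dots,z_l]=-\pi_l^{-1}\partial_l(v_l\pi_l)=\bar f .$$
Hence $\mathbb E[f_l\mid z_1,\dots,z_l]=0$. The induction ends with $f_d=0$.

*Step 2.* We have $\partial_j\partial_l^*v_l=v_l\partial_{jl}W+\partial_l^*\partial_jv_l$. The product $v_j\partial_jv_l$ vanishes for $z_l\in\{0,L\}$, through its first factor if $j=l$ and through its second factor otherwise. Applying (10) twice yields
$$\mathbb E[\partial_j^*v_j\,\partial_l^*v_l]=\mathbb E[v_jv_l\,\partial_{jl}W]+\mathbb E[\partial_lv_j\,\partial_jv_l]. \tag{11}$$
For $j\ne l$, the last term is zero, because $v_j$ does not depend on $z_l$ when $j<l$. Summing (11) over $j$ and $l$ and using the convexity of $W$, we get
$$\sum_l\mathbb E(\partial_lv_l)^2\le\mathbb Ef^2. \tag{12}$$

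*Step 3.* Fix all coordinates except $z_l$, and write $\mathbb E_l$ and $\operatorname{Var}_l$ for conditional moments. On this segment, $W$ lies below its chord by at most $\eta/8$. After possibly reversing the segment, the conditional density $\omega$ therefore satisfies $\omega(t)\le e^{1/8}\omega(t')$ for all $t'\le t$. Since $v_l$ vanishes at both ends,
$$v_l(t)^2\omega(t)\le t\,\omega(t)\int_0^t(\partial_lv_l)^2\le e^{1/8}\,t\,\mathbb E_l(\partial_lv_l)^2 .$$
Integrating over $t$ gives $\mathbb E_lv_l^2\le L^2\,\mathbb E_l(\partial_lv_l)^2$. The one-dimensional case of (11) now shows that
$$\mathbb E_l(\partial_l^*v_l)^2\le(1+\eta)\,\mathbb E_l(\partial_lv_l)^2 .$$
By (10) on the segment, $\mathbb E_lv_l=\mathbb E_l[(Z_l-\mathbb E_lZ_l)\,\partial_l^*v_l]$. The Cauchy–Schwarz inequality and $\mathbb E\operatorname{Var}_lZ_l\le\operatorname{Var}Z_l$ then yield
$$(\mathbb Ev_l)^2\le(1+\eta)\operatorname{Var}(Z_l)\,\mathbb E(\partial_lv_l)^2 .$$
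Finally, by (10) and (12),
$$\mathbb Ef^2=\sum_la_l\,\mathbb Ev_l\le\Big((1+\eta)\sum_la_l^2\operatorname{Var}Z_l\Big)^{1/2}(\mathbb Ef^2)^{1/2},$$
which is the claim. □

From now on, $h_l=h(l/n)$ and $Z_l=l\,h_lD_l$. A single index $j$ runs over the $n$ labels, and $\mathcal C(p)$ is the number of $j$ with $\bar\Psi(G_j)\le p$. This count is a sum of $m$ i.i.d. variables with values in $[0,N]$. Its mean is $np$ and its variance is at most $Nnp$.

**Lemma 7.** *Under the assumptions of Theorem 1, fix $\varepsilon\in(0,1/20)$. There are standard exponential variables $\mathcal E_l$ such that, for $n$ large, with probability at least $1-n^{-20}$,*
$$|np_l/l-1|\le\varepsilon\quad(k\le l\le K),\qquad Z_l\le(1-2\varepsilon)^{-2}\mathcal E_l\quad(k\le l<K).$$

*Proof.* Chernoff's inequality gives, for $t\le1$,
$$\mathbb P(|\mathcal C(p)-np|\ge tnp)\le2\exp(-t^2np/(3N)).$$
Apply it at $p=(1\pm\varepsilon)l/n$. By (3), the first assertion fails with a probability smaller than any power of $1/n$.

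Let $g=\Phi'/\Phi$, so that $-1\le g'\le0$ and $g(z)\le1+|z|$. Given the $Y_j$, the $G_j$ are independent, with reversed hazard rates $r_j(v)=\sigma^{-1}g((v-Y_j)/\sigma)$. Define
$$\Lambda(v)=\sum_j\mathbb 1\{G_j<v\}\,r_j(v),\qquad \mathcal E_l=\int_{G_{(l+1)}}^{G_{(l)}}\Lambda(v)\,\mathrm dv .$$
Condition on the $Y_j$ and on the $l$ largest values with their labels. The probability that $G_{(l+1)}\le v$ is then $\exp(-\int_v^{G_{(l)}}\sum_jr_j)$, where the sum runs over the remaining labels. Hence $\mathcal E_l$ is standard exponential.

We next bound $\Lambda$ from below on $J=\{v:k/(2n)\le\bar\Psi(v)\le3/4\}$. The hazard rate is at least $h(3/4)$ on $J$. Thus $J$ has length $O(\log n)$, and $n\psi\ge c_0k$ on $J$.

For $v\in J$, $\Lambda(v)$ is a sum of $m$ i.i.d. non-negative daily terms $\Lambda_i$, with $\mathbb E\Lambda_i=N\psi(v)$. By conditional independence,
$$\mathbb E\Lambda_i^2=\sum_{s\ne t}\psi_{s,t}(v,v)+\frac{\psi(v)}\sigma\sum_s\mathbb E[g(\xi_{i,s})\mid G_{i,s}=v].$$
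Differentiating the Gaussian convolution twice and using log-concavity gives
$$\mathbb E[\xi_{i,s}^2\mid G_{i,s}=v]=1+\sigma^2\psi''(v)/\psi(v)\le1+\sigma^2(\psi'(v)/\psi(v))^2 .$$
By (8), the conditional mean of $g(\xi_{i,s})$ is thus at most $2+2\sigma n\psi(v)/k$. Since $\sigma^2$ is bounded by the variance of $\Psi$, (3) implies
$$\omega_n:=\sup_{v\in J}\frac{\mathbb E\Lambda_i^2}{m(\mathbb E\Lambda_i)^2}\le C\Big(\frac{N\kappa}k+\frac1{\sigma k}\Big)=o\Big(\frac1{\log n}\Big).$$
The lower tail inequality for sums of independent non-negative variables [21] yields
$$\mathbb P\big(\Lambda(v)\le(1-\varepsilon)n\psi(v)\big)\le\exp\big(-\varepsilon^2/(2\omega_n)\big).$$

Apply this bound on a grid of $J$ with mesh $n^{-3}$ that contains its left endpoint. For $w\ge v$, we have $\Lambda(w)\ge\Lambda(v)-n(w-v)/\sigma^2$. Moreover $|\psi'|\le\sigma^{-2}\le n$ for $n$ large. Hence $\Lambda\ge(1-2\varepsilon)n\psi$ on all of $J$, outside an event of probability smaller than any power of $1/n$.

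When the first assertion holds, every $v\in[G_{(l+1)},G_{(l)}]$ lies in $J$ and satisfies $|n\bar\Psi(v)/l-1|\le2\varepsilon$. The function $ph(p)$ is concave and non-negative on $(0,1)$, and $l/n\le1/2$. Therefore $n\psi(v)\ge(1-2\varepsilon)l\,h_l$ on this interval, and $\mathcal E_l\ge(1-2\varepsilon)^2Z_l$. □

**Proof of Theorem 1.** Let $Z=(Z_l)_{k\le l<K}$. We first describe its law given $R_K$.

Relabel the latent variables so that the observed value of $R_K$ corresponds to the cone $\{x_1>\dots>x_K>x_j\text{ for all }j>K\}$. Use the coordinates $d_l=x_l-x_{l+1}$, $k\le l<K$, together with
$$w=(x_1-x_2,\dots,x_{k-1}-x_k,\ x_K,\dots,x_n).$$
The cone becomes $\{d>0\}\times\mathcal W$, with $\mathcal W$ convex. Moreover $x=x^0(w)+Bd$, where $x^0$ is linear and column $l$ of $B$ is the indicator of $\{1,\dots,l\}$.

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I_n)$ density, and let $\mathbf Y\in\mathbb R^n$ collect the $Y_j$. On $\{d>0\}$, the conditional density of the spacings is proportional to
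$$\pi(d)=\int_{\mathcal W}\mathbb E\,\varphi_\sigma(x^0(w)+Bd-\mathbf Y)\,\mathrm dw .$$
This function is positive and finite for every real vector $d$, and it is log-concave by Prékopa's theorem. Expanding the square in $\varphi_\sigma$ shows that $\pi(d)\exp(|Bd|^2/(2\sigma^2))$ is the Laplace transform of a positive measure. It is therefore smooth and log-convex, whence $-\partial_{ll}\log\pi\le l/\sigma^2$.

After rescaling, $Z$ has given $R_K$ a density $e^{-W}$ on the positive orthant, where $W$ is smooth and convex, and
$$\partial_{ll}W\le\frac1{\sigma^2l\,h_l^2}\le\frac C{k\sigma^2}.$$

Let $L=40\log n$ and $\mathcal A=\{\max_lZ_l\le L\}$. Lemma 7 gives $\mathbb P(\mathcal A^c)\le2n^{-20}$. From $Z_l\le2n\|\psi\|_\infty\max_j|G_j|$, we get $\mathbb EZ_l^4\le Cn^5$ and $\mathbb E|Z|^4\le Cn^7$. Together with Lemma 7, this yields, uniformly in $l$,
$$\mathbb EZ_l^2\le2(1-2\varepsilon)^{-4}+o(1).$$

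Given $R_K$ and $\mathcal A$, Lemma 6 applies with $\eta=CL^2/(k\sigma^2)$, which tends to zero by (3). Let $\tilde Z=\mathbb E[Z\mid R_K,\mathcal A]$, a function of $R_K$ with coordinates in $[0,L]$. The conditional mean given $R_K$ is the best predictor among such functions. For $|a|=1$, Lemma 6 and (9) thus give
$$\begin{aligned}
\mathbb E(a\cdot e)^2&\le\mathbb E\big(a\cdot(Z-\tilde Z)\big)^2\\
&\le\frac{1+\eta}2\sum_la_l^2\,\mathbb EZ_l^2+\mathbb E\big[|Z-\tilde Z|^2\mathbb 1_{\mathcal A^c}\big]\\
&\le(1-2\varepsilon)^{-4}+o(1).
\end{aligned}$$
Since $\varepsilon$ is arbitrary, the theorem follows. □

**Proof of Theorem 2.** Condition (5) implies $k/K\to0$, and so $k/n\to0$. Theorem 1 and Lemma 7 apply with $k_0$ in place of $k$. Put $T_l=-\log p_l$, $\hat T_l=-\log\hat p_l$ and
$$\Delta_l=h_k(G_{(l)}-\hat G_l)=V_0+V_l,$$
where
$$V_0=h_k\big(G_{(K)}-\Psi^{-1}(1-K/n)\big),\qquad V_l=\sum_{j=l}^{K-1}\frac{h_k}{j\,h_j}\,e_j .$$

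Chebyshev's inequality for $\mathcal C$ gives $np_K/K=1+O_P(\sqrt{N/K})$. The hazard rate is bounded from below where $\bar\Psi\le3/4$. Thus, by (5),
$$V_0=O_P(h_k\sqrt{N/K})=o_P(k^{-1/2}).$$

Next, $h_k/h_j\to1$ uniformly for $j/k$ in compact subsets of $(0,\infty)$. Potter's bounds [8, Proposition B.1.9] give $h_k/h_j\le C(j/k)^{1/4}$ for $k_0\le j\le n/2$. By Theorem 1 and dominated convergence,
$$k\,\mathbb EV_k^2\le1+o(1),\qquad\max_{k_0\le l\le k}k\,\mathbb EV_l^2\le C. \tag{13}$$

On the interval $I_n=\{v:\delta k/(4n)\le\bar\Psi(v)\le4k/n\}$, the hazard rate is $h_k(1+o(1))$ uniformly. By Lemma 7, with probability tending to one, $G_{(k)}$ and $G_{(k_0)}$ lie in $I_n$, at distance at least $c_0/h_k$ from its endpoints. Since $\Delta_k$ and $\Delta_{k_0}$ are $o_P(1)$, the points $\hat G_k$ and $\hat G_{k_0}$ also lie in $I_n$ with probability tending to one. By monotonicity, so do all $G_{(l)}$ and $\hat G_l$ with $k_0\le l\le k$. The mean value theorem then gives, uniformly in these $l$,
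$$T_l-\hat T_l=\Delta_l\,(1+o_P(1)). \tag{14}$$
Assertion (i) follows with $\zeta_n'=\sqrt k\,V_k$.

The absolute values of the coefficients on the right of (2) sum to at most $2k$. Hence (13) and (14) imply
$$S(T-\hat T)=S(\Delta)+o_P(\sqrt k),\qquad S(\Delta)=\sum_{l=k_0}^{k-1}\frac{h_k}{h_l}\,e_l .$$
Set $\zeta_n=S(\Delta)/\sqrt{(1-\delta)k}$. This variable is centred, and its variance is at most $1+o(1)$ by Theorem 1.

Lemma 7 gives $T_l=\log(n/l)+o_P(1)$ uniformly, so both $S(T)$ and $S(\hat T)$ equal $(1-\delta)k(1+o_P(1))$. Since $X_{(l)}=U(1/p_l)$, condition (1) gives $S(\log X)=\gamma S(T)+O_P(k(k/n)^\beta)$. Therefore
$$\hat\gamma-\gamma=\gamma\,\frac{S(T-\hat T)}{S(\hat T)}+O_P\big((k/n)^\beta\big),$$
which proves (ii).

Finally, (1) yields
$$\log\frac{\hat q(1-\alpha_n)}{q(1-\alpha_n)}=(\hat\gamma-\gamma)\log\frac{\hat p_k}{\alpha_n}+\gamma(T_k-\hat T_k)+O_P\big((k/n)^\beta\big).$$
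Here $\log(\hat p_k/\alpha_n)=\log d_n+o_P(1)$ and $T_k-\hat T_k=O_P(k^{-1/2})$. Dividing by $\log d_n$ proves (iii). □

**Proof of Theorem 3.** For a Gaussian copula, $\Sigma_{st}=\sin(\pi\tau_{st}/2)$, and $\hat\tau_{st}$ is unbiased with variance $O(1/m')$. In Frobenius norm, it follows that
$$\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F^2=O_P\big(N^2\log n/(m\sigma^4)\big).$$
By (7), there is a deterministic sequence $\varepsilon_n$ with $K\varepsilon_n^2\log^2n\to0$ such that this norm is at most $\varepsilon_n$ with probability tending to one.

Condition on such a $\hat\Sigma$. Let $m$ and $n$ now refer to the remaining days, which changes them by a factor $1+o(1)$. For $n$ large, $\hat\Sigma$ is a correlation matrix with $\hat\Sigma\succeq\Sigma/2$. Conditions (7), the bound $h(k/n)^2\le C\log n$ and the choice of $K$ show that $K/m\to0$ and that Theorem 2 applies to data generated with $\hat\Sigma$. It remains to couple such data with the actual ones.

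Let $\bar\Psi(v)=2K/n$ and $\mathcal B=\{x\in\mathbb R^N:\max_sx_s>v\}$. For $t\in[0,1]$, let $f_t$ be the centred Gaussian density with covariance $\Sigma_t=(1-t)\Sigma+t\hat\Sigma$. Its margins are standard, so $\mathbb P_t(\mathcal B)\le2K/m$.

The score $\dot\ell_t=\partial_t\log f_t$ is a centred quadratic polynomial with variance
$$\tfrac12\|\Sigma_t^{-1/2}(\hat\Sigma-\Sigma)\Sigma_t^{-1/2}\|_F^2\le C\varepsilon_n^2 .$$
By Gaussian hypercontractivity, its $L^{2r}$ norm is at most $Cr\varepsilon_n$ for $r\ge1$. Hölder's inequality with $r=\log n$ gives
$$\int_{\mathcal B}\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\frac14\int_0^1\mathbb E_t[\dot\ell_t^2\mathbb 1_{\mathcal B}]\,\mathrm dt\le C\varepsilon_n^2\,\frac Km\log^2n. \tag{15}$$

Censor the sample by replacing every $G_i\notin\mathcal B$ with a fixed symbol. Since $\mathbb P_t(\mathcal B^c)\ge1/2$, this symbol contributes at most $(\mathbb P_1(\mathcal B)-\mathbb P_0(\mathcal B))^2$ to the squared Hellinger distance for one day. By the Cauchy–Schwarz inequality, this is at most four times the left side of (15). Summing over days, the squared Hellinger distance between the two censored samples is $O(K\varepsilon_n^2\log^2n)=o(1)$.

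The censored samples can thus be coupled so as to coincide with probability tending to one. By Chebyshev's inequality, at least $K$ latent values exceed $v$, also with probability tending to one. On these two events, the $K$ largest latent values and their labels agree in both samples. So do $p_k$ and all the estimators.

We take $\zeta_n$ and $\zeta_n'$ from the sample generated with $\hat\Sigma$, and set them to zero for the excluded values of $\hat\Sigma$. All bounds are uniform over the retained values, which completes the proof. □

**Proof of Corollary 4.** We have
$$\frac kN\sim\Big(\frac{m^{2\beta}}N\Big)^{\frac1{1+2\beta}},\qquad\frac km\sim\Big(\frac{N^{2\beta}}m\Big)^{\frac1{1+2\beta}},\qquad\frac{kN^3}m\sim\Big(\frac{N^{3+8\beta}}m\Big)^{\frac1{1+2\beta}},$$
and $h(k/n)=n^{o(1)}$. Thus (3) and (5) hold in case (a), and (7) holds in case (b). The upper bounds follow from Theorems 2 and 3.

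The lower bound is the two-point argument of [12]. Let $\gamma=M/2$, $\tau\to\infty$, $\epsilon=M\beta\tau^{-\beta}$, and
$$\log U_0(t)=\gamma\log t,\qquad\log U_1(t)=\gamma\log t+\epsilon\,(\log(t/\tau))_+ . \tag{16}$$
The second distribution has tail-index $\gamma+\epsilon$. Its remainder in (1) is $\epsilon(\log(\tau/t))_+\le Mt^{-\beta}$. Both distributions therefore belong to $\mathcal H(\beta,M)$ for $\tau$ large.

They agree below $\tau^\gamma$. Above this point, which is exceeded with probability $1/\tau$, their log-excesses are exponential with means $\gamma$ and $\gamma+\epsilon$. For $\Sigma=I_N$, the Kullback–Leibler divergence between the two samples is thus $O(n\epsilon^2/\tau)$, which is bounded when $\tau=n^{1/(1+2\beta)}$. By Le Cam's lemma, no estimator has error $o_P(\epsilon)$ under both distributions. □

**Proof of Proposition 5.** (i) Consider the process
$$B_n(t)=\frac{\mathcal C(tk/n)-tk}{\sqrt{Nk}},\qquad t\in[0,2].$$
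It is a centred sum of $m$ i.i.d. non-decreasing processes, each bounded by $\sqrt{N/k}\to0$.

Fix $t>0$ and let $u=\Phi^{-1}(1-tk/n)$, so that $u\to\infty$ and $u=O(\sqrt{\log n})$. Given $G_{i,s}>u$, the variable $u(G_{i,s}-u)$ is asymptotically standard exponential, while $u(G_{i,s'}-G_{i,s})\to0$ in probability. The covariance function of $B_n$ therefore converges to $\min(t,t')$.

The second moments of the daily increments over $[t,t']$ sum to at most $t'-t$. By the bracketing central limit theorem [23, Theorem 2.11.9], $B_n$ converges weakly, in the uniform norm, to a Brownian motion $B$. Vervaat's lemma [8, Lemma A.0.2] then gives, uniformly on $[\delta,1]$,
$$\sqrt{k/N}\,\big(T_{\lceil tk\rceil}-\log(n/\lceil tk\rceil)\big)\xrightarrow{d}B(t)/t .$$
The image under $S$ of the sequence $(\log(n/l))$ is $k-k_0+O(1)$. Hence, by (2),
$$\frac{S(T)-(k-k_0)}{\sqrt{Nk}}\xrightarrow{d}B(\delta)+\int_\delta^1\frac{B(t)}t\,\mathrm dt-B(1)=-\int_\delta^1t\,\mathrm d\Big(\frac{B(t)}t\Big).$$
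The process $B(t)/t$ is a Brownian motion in the time $1/t$, so the limit is $\mathcal N(0,1-\delta)$. We conclude using $S(\log X)=\gamma S(T)+O_P(k(k/n)^\beta)$.

(ii) In (M1), the latent field is continuous on the square. The Borell–TIS inequality and a union bound over days give $G_{(1)}\le\sqrt{2\log m}+O_P(1)$. The same bound holds in (M2), where each latent value is a daily Gaussian factor of variance at most one plus a noise that is uniformly $o_P(1)$. In (M3), $G_{(1)}\le\log m+O_P(\sqrt{\log m})$, and $\bar\Psi(v)\ge e^{-v}/2$ for $v\ge0$.

In all three cases, $\mathbb P(p_1>1/\tau)\to1$ for $\tau=m^{1+\eta/(2\beta)}$. On this event, the two distributions in (16) produce the same data from the same latent sample. Their tail-indices differ by $M\beta m^{-\beta-\eta/2}$, which exceeds $2m^{-\beta-\eta}$ for $m$ large. The two error probabilities therefore sum to at least $1-o(1)$. □
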